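# An exact dimension threshold for testing integer integration in Gaussian functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for integer integration of a curve-valued time series are known to be consistent for each fixed covariance operator. We determine when consistency can hold uniformly over covariances. The model has independent Gaussian components in a known $p$-dimensional subspace, and one unknown direction may exceed the known order of the others by a fixed gap $\delta$. Let $r_T$ be the effective number of degrees of freedom of $T$ observations of an I($\delta$) series. With white-noise innovations and $0<\delta\le1/4$, a uniformly consistent test exists if and only if $\liminf (T-p)/r_T\ge1$. For $1/4<\delta<5/2$, one exists if and only if $(T-p)/r_T\to\infty$, even under unknown short-run dynamics from a bounded class. The same thresholds apply to alternatives above and below the integer.

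## 1 Introduction

Yield curves, mortality curves and other functional time series are often highly persistent. Their order of integration is that of a dominant subspace, which is usually estimated by principal components (Chang et al., 2016; Li et al., 2020). Seo and Shang (2025), hereafter SS, test whether this order is an integer. They apply a two-sided version of the statistic of Kwiatkowski et al. (1992) along an estimated dominant direction, and prove consistency for each fixed process. The dimension of the subdominant part is unrestricted.

The order of integration does not depend on how variance is distributed across directions, whereas principal components do. It is therefore natural to seek a test that is consistent uniformly over covariances. The relevant dimensions can be large: the two data sets of SS have 120 maturities on 545 days, and 111 ages over 121 years.

Lower bounds for a scalar memory parameter are given by Giraitis et al. (1997) and Soulier (2009), and arise from the unknown short-run spectrum. Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) study particular cointegration statistics when dimension and sample size are proportional. Closer to our problem are the detection limits for spiked covariance models (Onatski et al., 2013; Perry et al., 2018) and the problem of a vector planted in a random subspace (Mao and Wein, 2021). The closest work we know is that of Aubin et al. (2019). They obtain recovery thresholds for spikes with correlated priors, including Gaussian ones, in additive noise of known covariance and in proportional dimensions.

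Our problem differs in that the covariance is unknown, the spectrum of the planted series is unbounded, and $T-p$ may be much smaller than $T$. We solve it in a Gaussian submodel of SS. The dominant direction lies in a known $p$-dimensional subspace, the other components of that subspace have a known common order, and the gap $\delta$ is fixed. With white-noise innovations, uniform consistency is possible exactly under the following conditions.

| Gap | Necessary and sufficient condition |
|---|---|
| $0<\delta<1/4$ | $\limsup p/T\le c^*(\delta):=1-\dfrac{\Gamma(1-2\delta)^4}{\Gamma(1-\delta)^4\,\Gamma(1-4\delta)}$ |
| $\delta=1/4$ | $\liminf\dfrac{(T-p)\log T}{T}\ge\dfrac{\Gamma(1/4)^2}{2\,\Gamma(3/4)^2}$ |
| $1/4<\delta<1/2$ | $(T-p)/T^{2-4\delta}\to\infty$ |
| $\delta=1/2$ | $(T-p)/(\log T)^2\to\infty$ |
| $1/2<\delta<5/2$ | $T-p\to\infty$ |

The last three rows remain valid when the components are independent and have unknown short-run dynamics from a bounded class. Every condition remains necessary in any larger model.

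Section 2 fixes notation. Section 3 states the lower bound and the tests that attain it. Section 4 gives numerical values, and Section 5 concludes. Proofs are in the Supplementary Material.

## 2 Preliminary

### 2.1 Notation

Let $\mathcal H$ be a real separable Hilbert space. Let $\mathcal S\subset\mathcal H$ be a known subspace with orthonormal basis $\phi_1,\dots,\phi_p$, where $p=p_T\ge2$, and put
$$k=T-p.$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the semidefinite order. Also, $(k)_\ell=k(k-1)\cdots(k-\ell+1)$. Positive constants $c$ and $C$ do not depend on $T$.

### 2.2 Fractionally-integrated series

Write $(1-z)^{-a}=\sum_{j\ge0}\pi_j(a)z^j$ and $\Delta^{-a}v_t=\sum_{j=0}^{t-1}\pi_j(a)v_{t-j}$. For fixed $\delta>0$, let $\Pi$ be the $T\times T$ matrix of $\Delta^{-\delta}$, and define
$$\Sigma=\Pi\Pi^\top,\qquad r=r_T=\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}\Sigma^2}.$$
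Thus $r$ is Satterthwaite's number of degrees of freedom for the sum of squares of a Gaussian I($\delta$) path. Let $\lambda_1\ge\dots\ge\lambda_T$ be the eigenvalues of $\Sigma/\operatorname{tr}\Sigma$, so that $\sum\lambda_i=1$ and $\sum\lambda_i^2=1/r$. Lemma A.1 shows that
$$
r\ \begin{cases}
\sim(1-c^*(\delta))\,T,&\delta<1/4,\\
\sim\frac{\Gamma(1/4)^2}{2\Gamma(3/4)^2}\,T/\log T,&\delta=1/4,\\
\asymp T^{2-4\delta},&1/4<\delta<1/2,\\
\asymp(\log T)^2,&\delta=1/2,\\
\asymp1,&\delta>1/2.
\end{cases}\tag{1}
$$
The change at $1/4$ is the one familiar from quadratic forms of long-memory sequences (Rosenblatt, 1961).

## 3 Uniform testing of integer integration

### 3.1 Assumptions

**Assumption 1.** For $t=1,\dots,T$,
$$Y_t-Y_0=\sigma h\,\Delta^{-(d+\delta)}v_{1,t}+\sum_{j=2}^pf_j\,\Delta^{-d}v_{j,t}+W_t,$$
where the following hold.

(i) $\sigma>0$, $h$ is a unit vector in $\mathcal S$, and $f_2,\dots,f_p$ is a basis of $\mathcal S\cap h^\perp$. These are otherwise arbitrary.

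(ii) $v_1,\dots,v_p$ are independent, centered, stationary Gaussian sequences. Their autocovariances satisfy $\sum_s(1+|s|)|\gamma_j(s)|\le\kappa$ and $\sum_s\gamma_j(s)\cos(s\omega)\ge1$ for all $\omega$.

(iii) $W_t$ is any $\mathcal S^\perp$-valued series of order at most $d$, possibly zero.

We denote this class by $\mathcal M_\kappa(d,\delta)$, where $\kappa\ge1$ is fixed, and define $\mathcal M_\kappa(d,0)$ in the same way. The dominant order is $d_1=d+\delta$. The value $\kappa=1$ means that every $v_j$ is white noise. For curves recorded on $p$ grid points one may take $\mathcal H=\mathcal S=\mathbb R^p$, which leaves $h$ unrestricted.

For an integer $d_0$, the two tails of the SS test correspond to the problems
$$
\begin{aligned}
&H_0:\mathcal M_\kappa(d_0,0)&&\text{against}\quad H_1:\mathcal M_\kappa(d_0,\delta),\\
&H_0:\mathcal M_\kappa(d_0-\delta,\delta)&&\text{against}\quad H_1:\mathcal M_\kappa(d_0-\delta,0).
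\end{aligned}
$$
In the first, a fractional direction hides among integer ones. In the second, an integer direction hides among fractional ones. Since $\Delta^d$ is a bijection of the sample, both problems have the minimax risk
$$R_T=\inf_\varphi\Big\{\sup_{\mathcal M_\kappa(0,0)}E\varphi+\sup_{\mathcal M_\kappa(0,\delta)}E(1-\varphi)\Big\},$$
where $\varphi$ ranges over randomized tests based on $\{Y_t-Y_0\}_{t=1}^T$. From now on $d=0$, and we call $\mathcal M_\kappa(0,0)$ the null.

The score matrix $\mathbf X=(\langle Y_t-Y_0,\phi_j\rangle)_{t\le T,\,j\le p}$ satisfies
$$\mathbf X=[x,v_2,\dots,v_p]\,\mathbf A\tag{2}$$
for an invertible matrix $\mathbf A$. Here $x=v_1$ under the null and $x=\Pi v_1$ under the alternative. The column space $\mathcal E$ of $\mathbf X$ does not depend on $\mathbf A$.

### 3.2 A lower bound for all tests

**Proposition 3.1.** *Fix $\delta>0$ and $\kappa\ge1$. The following hold along any sequence of sample sizes tending to infinity.*

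*(i) Suppose that $\delta\le1/4$ and $\limsup k/r<1$, or that $\delta>1/4$ and $\limsup k/r<\infty$. Then $\liminf R_T>0$.*

*(ii) If $\max(k,1)/r\to0$, then $R_T\to1$. If $p>T$, then $R_T=1$.*

**Remark 3.1.** The proof uses only white-noise innovations and orthonormal $f_j$, and $W_t$ may be any independent series with the same law under both hypotheses. Take $W_t=\Delta^{-d'}\varepsilon_t$, with $d'<d$ and $\varepsilon_t$ a nondegenerate Gaussian white noise in $\mathcal S^\perp$. If the orders lie in $(-1/2,2)$, the processes then satisfy the standing assumption of SS (their Section 3.1) with at most three distinct orders.

**Remark 3.2.** The obstruction is not merely that $\sigma$ may be small. The tests below do not depend on $\sigma$ at all. Moreover, for $\delta<1/4$ and $k\asymp T$, the dominant coordinate in the construction has average variance about $k/T$, while the other coordinates in $\mathcal S$ have variance one.

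The SS statistics, by contrast, are not uniformly consistent even for $p=2$. Take $W_t=0$ and let $\sigma,f_3,\dots,f_p\to0$ with $T$ fixed. Under both hypotheses the statistics converge to the same scalar ratios, computed from $v_2$.

### 3.3 Tests that attain the bound

We first consider $\delta\le1/4$. Let the columns of $Q$ be a uniformly chosen orthonormal basis of $\mathcal E^\perp$, and let $Z$ be an independent $(T-1)\times k$ standard Gaussian matrix. Let $y_1,\dots,y_k$ be the columns of $Q(Z^\top Z)^{1/2}$, with coordinates $y_{a,i}$ in an eigenbasis of $\Sigma$. For $\ell\ge3$, put
$$F_\ell=\frac1{(k)_\ell}\sum_{a_1,\dots,a_\ell}\ \sum_{i_1,\dots,i_\ell}\ \prod_{j=1}^\ell\lambda_{i_j}\,y_{a_j,i_j}\,y_{a_j,i_{j+1}},$$
where each sum is over distinct indices and $i_{\ell+1}=i_1$. The test statistic is
$$C_{T,N}=\frac1{w_N}\sum_{\ell=3}^N\frac{(-r)^\ell F_\ell}{\ell},\qquad w_N=\sum_{\ell=3}^N\frac1\ell .$$
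The passage between a planted subspace and a negatively spiked sample appears in Bandeira et al. (2020). Cycle sums of this kind are used by Kong and Valiant (2017) and Banerjee and Ma (2018).

**Proposition 3.2.** *Let $0<\delta\le1/4$, $\kappa=1$ and $\liminf k/r\ge1$. For every large fixed $N$, the error probabilities of the test that rejects when $C_{T,N}>1/2$ sum to at most $40/w_N+o(1)$, uniformly over both hypotheses. Hence $R_T\to0$.*

For $\delta>1/4$, a simpler statistic suffices, and it tolerates short-run dynamics. Let $U=[e_1,e_2]$ be an orthonormal basis of the plane spanned by $(t(t+1))_{t\le T}$ and $(t(t+1)(t+2))_{t\le T}$. Define
$$H(\mathbf X)=U^\top\mathbf X\,\{\mathbf X^\top(I-UU^\top)\mathbf X\}^{-1}\mathbf X^\top U,\qquad S_T=\frac{k^{3/2}}{T}\,|H(\mathbf X)_{12}|.$$
The $2\times2$ matrix $H$ is of Hotelling's type, for a regression of the scores on two trends. It involves neither $\delta$ nor $\kappa$.

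**Proposition 3.3.** *Let $1/4<\delta<5/2$, $\kappa\ge1$ and $k/r\to\infty$. Uniformly over the respective hypotheses, $S_T=O_p(1)$ under the null and $S_T^{-1}=O_p(\sqrt{r/k})$ under the alternative. Hence rejecting when $S_T>(k/r)^{1/4}$ gives $R_T\to0$.*

The three propositions combine into the following result. With (1), it gives the table in Section 1.

**Corollary 3.1.** *(i) If $0<\delta\le1/4$ and $\kappa=1$, then $R_T\to0$ if and only if $\liminf(T-p)/r_T\ge1$.*

*(ii) If $1/4<\delta<5/2$ and $\kappa\ge1$, then $R_T\to0$ if and only if $(T-p)/r_T\to\infty$.*

### 3.4 Extension to short-run dynamics with a small gap

For $\delta\le1/4$ and $\kappa>1$ we do not determine the exact boundary. The largest admissible dimension is nevertheless still of order $T$.

**Proposition 3.4.** *For $0<\delta\le1/4$ and $\kappa\ge1$, there is $c(\delta,\kappa)>0$ such that $R_T\to0$ whenever $p\le c(\delta,\kappa)T$.*

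## 4 Numerical illustration

The critical ratio $c^*(\delta)$ is approximately $0.054$, $0.164$ and $0.417$ at $\delta=0.10$, $0.15$ and $0.20$. It tends to one as $\delta\uparrow1/4$.

The yield curves of SS have $p/T\approx0.22$. At this ratio no test is uniformly consistent against a gap of $0.15$, one of the alternatives in their simulations. Their mortality curves have $T-p\approx10$. If $T-p$ stays bounded, no test is uniformly consistent against any fixed gap.

These statements are asymptotic and leave the dominant direction unrestricted on the grid. If that direction is known to lie in the span of a few smooth functions, then $p$ is the number of those functions.

## 5 Concluding remarks

In the Gaussian model above, the consistency of SS can be made uniform over covariances up to the dimension in Corollary 3.1, and no further. The boundary compares $T-p$, the degrees of freedom left by the unknown covariance, with the effective degrees of freedom of the dominant path.

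The attaining tests rely on independent Gaussian components and a known subdominant order. They are designed to establish the boundary, and we make no claim about their finite-sample performance. The exact boundary for $\delta\le1/4$ with unknown short-run dynamics remains open.

# Supplementary Material

## A Preliminaries

**Lemma A.1.** *Relation (1) holds. Moreover:*

*(i) If $\delta\le1/4$, then $r\lambda_1^2\to0$ and $\lim r/T<1$.*

*(ii) If $\delta>1/4$, then $\operatorname{tr}\Sigma^2\asymp T^{4\delta}$ and $\lim_{J\to\infty}\limsup_T\,r\sum_{i>J}\lambda_i^2=0$.*

*(iii) For every $\delta>0$ and fixed $m$, $\liminf_T\sum_{i>m}\lambda_i>0$.*

**Proof.** We have $\Sigma_{s,s+j}=\sum_{i<s}\pi_i\pi_{i+j}$, with $0<\pi_i=\pi_i(\delta)\sim i^{\delta-1}/\Gamma(\delta)$. Hence $\operatorname{tr}\Sigma$ has order $T$, $T\log T$ or $T^{2\delta}$ according as $\delta<1/2$, $\delta=1/2$ or $\delta>1/2$. Also $\|\Sigma\|\le(\sum_{i<T}\pi_i)^2\le CT^{2\delta}$.

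For $\delta<1/2$, let $g_j=g_{-j}=\sum_{i\ge0}\pi_i\pi_{i+j}$ for $j\ge0$. These are the Fourier coefficients of $|1-e^{\mathrm i\omega}|^{-2\delta}$, and by Hosking (1981),
$$g_0=\frac{\Gamma(1-2\delta)}{\Gamma(1-\delta)^2},\qquad\frac{g_j}{g_0}\sim\frac{\Gamma(1-\delta)}{\Gamma(\delta)}\,j^{2\delta-1}.$$
Since $0\le g_j-\Sigma_{s,s+j}\le Cs^{2\delta-1}$, we have $\operatorname{tr}\Sigma\sim Tg_0$. If $\delta<1/4$, dominated convergence and Parseval's identity give
$$T^{-1}\operatorname{tr}\Sigma^2\to\sum_{j\in\mathbb Z}g_j^2=\frac{\Gamma(1-4\delta)}{\Gamma(1-2\delta)^2}>g_0^2 .$$
If $\delta=1/4$, then
$$\operatorname{tr}\Sigma^2=\sum_{s,t\le T}g_{s-t}^2+O(T)\sim2g_0^2\,\frac{\Gamma(3/4)^2}{\Gamma(1/4)^2}\,T\log T.$$
As $r\lambda_1^2=\|\Sigma\|^2/\operatorname{tr}\Sigma^2$, this proves (i) and the first two cases of (1).

Now let $\delta>1/4$, and fix $a$ with $\max(0,1-2\delta)<a<1/2$. The kernel $T^{1-2\delta}\Sigma_{\lceil Tx\rceil,\lceil Ty\rceil}$ on $(0,1]^2$ is at most $C|x-y|^{-a}$. For $\delta\le1/2$ this follows from $\pi_{i+j}\le C(1+j)^{-a}(1+i)^{\delta-1+a}$, and for $\delta>1/2$ from the Cauchy–Schwarz inequality. Off the diagonal, the kernel converges to
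$$\Gamma(\delta)^{-2}\int_0^{\min(x,y)}(x-u)^{\delta-1}(y-u)^{\delta-1}\,du,$$
so it also converges in $L^2$. The limit is the kernel of $I_\delta I_\delta^*$, where $I_\delta$ is the Riemann–Liouville integral, and this operator has infinite rank. By the Hoffman–Wielandt inequality, the eigenvalues of $T^{-2\delta}\Sigma$ converge in $\ell^2$ to a strictly positive sequence. This gives (ii), the rest of (1), and (iii) for $\delta>1/2$. For $\delta\le1/2$, (iii) follows from $\sum_{i\le m}\lambda_i\le\sqrt{m/r}\to0$. ∎

**Lemma A.2.** *Let $y$ be a Gaussian vector with any mean and with covariance eigenvalues $\nu_1\ge\nu_2\ge\cdots$. If $\sum_{i\ge m}\nu_i\ge\tau>0$, then $P(|y|^2\le s)\le(es/\tau)^{m/2}$ for all $s>0$. If $m=3$, then also $E|y|^{-2}\le3/\tau$.*

**Proof.** For $\theta>0$,
$$Ee^{-\theta|y|^2}\le\prod_i(1+2\theta\nu_i)^{-1/2}\le(1+2\theta\tau/m)^{-m/2}.$$
If $\nu_m\ge\tau/m$, the first $m$ factors give the second inequality. Otherwise, concavity gives $\log(1+2\theta\nu_i)\ge(m\nu_i/\tau)\log(1+2\theta\tau/m)$ for $i\ge m$, and we sum over these $i$. The first claim is Markov's inequality with $\theta=m/(2s)$. The second follows by integrating over $\theta$. ∎

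The next lemma is the main estimate behind the lower bound.

**Lemma A.3.** *Let $\xi,\xi'$ be independent $N(0,\Sigma/\operatorname{tr}\Sigma)$ vectors, and let $\rho=\langle\xi,\xi'\rangle/(|\xi||\xi'|)$. Let $k=k_T$ be any positive integers such that either*

*(a) $k$ is bounded, or*

*(b) $k\to\infty$, $k=O(r)$, and eventually $(1+c)k\sum_{i>J}\lambda_i^2\le1$ for some fixed $c\in(0,1)$ and $J\ge0$.*

*Then for every $\eta\in(0,1)$ there are sets $G=G_T$ with $\liminf P(\xi\in G)\ge1-\eta$ and*
$$E\big[(1-\rho^2)^{-k/2};\ \xi,\xi'\in G\big]=O(1).$$

**Proof.** In an eigenbasis, $\xi_i=\sqrt{\lambda_i}z_i$ and $\xi_i'=\sqrt{\lambda_i}z_i'$ with independent standard normal $z_i,z_i'$. The set $G$ will be contained in $\{|\xi|^2\le2/\eta\}$, which has probability at least $1-\eta/2$.

*Step 1: $|\rho|$ near one.* Put $m=k+1$ in case (a). In case (b), put $m=\lceil(1+c/2)k\rceil$ and $n=(1+c)k$. Then $\sum_{i>m}\lambda_i$ is bounded away from zero. In case (a) this is Lemma A.1(iii). In case (b) it follows from $\sum_{i\le m}\lambda_i\le Jr^{-1/2}+\sqrt{m/n}$.

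Given $\xi'$, the component of $\xi$ orthogonal to $\xi'$ has squared length $(1-\rho^2)|\xi|^2$. By interlacing, its $i$th covariance eigenvalue is at least $\lambda_{i+1}$. Lemma A.2 therefore gives $P(1-\rho^2\le s,\ \xi\in G)\le(C_0s)^{m/2}$ for a constant $C_0>1$. Integration by parts yields
$$E\big[(1-\rho^2)^{-k/2};\ 1-\rho^2\le s_0,\ \xi\in G\big]\le\frac m{m-k}\,C_0^{m/2}s_0^{(m-k)/2}.\tag{3}$$
In case (a), taking $s_0=1$ and $G=\{|\xi|^2\le2/\eta\}$ completes the proof. In case (b), we have $(m-k)/m\ge c/3$, so $s_0=C_0^{-3/c}$ makes (3) at most $3/c$.

*Step 2: an exponential moment in case (b).* Fix $\epsilon>0$ with $1-6\epsilon/s_0>1/(1+c)$, and let
$$G=\Big\{1-\epsilon\le|\xi|^2\le2/\eta,\quad\sum_{i\le j}z_i^2\le(1+\epsilon)j+C_1\ \text{ for all }j\le T\Big\}.$$
Since $\operatorname{Var}|\xi|^2=2/r\to0$, the strong law of large numbers shows that $G$ has the required probability when $C_1$ is large.

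Let $\Lambda(s)=-\frac12\log(1-s^2)$ and $\psi(y)=\sup_{0\le s<1}\{ys-\Lambda(s)\}$ for $y\ge0$. The supremum is attained where $s/(1-s^2)=y$. At that point, $b=ys$ satisfies
$$b(1+b)=y^2,\qquad\psi(y)=b-\tfrac12\log(1+b),\qquad b/2\le\psi(y)\le b\le y.$$
For $\theta>0$, let $s_i$ and $b_i$ correspond to $y=\theta\lambda_i$. A Gaussian integral gives
$$E\exp\{\theta\lambda_iz_iz_i'-b_i(z_i^2+z_i'^2)/2\}=\{(1+b_i)^2-\theta^2\lambda_i^2\}^{-1/2}=(1+b_i)^{-1/2}.$$
The $b_i$ are nonincreasing, so summation by parts gives $\sum b_iz_i^2\le(1+\epsilon)\sum b_i+C_1b_1$ on $G$. Hence
$$\log E\big[e^{\theta\langle\xi,\xi'\rangle};\ \xi,\xi'\in G\big]\le(1+2\epsilon)\sum_i\psi(\theta\lambda_i)+C_1\theta\lambda_1.\tag{4}$$

Put $\bar s=\sum_{i>J}\lambda_is_i$. For each integer $j\ge1$, the Jensen and Cauchy–Schwarz inequalities give
$$\bar s^{\,2j}\le\Big(\sum_{i>J}\lambda_is_i^j\Big)^2\le\frac1n\sum_{i>J}s_i^{2j}.$$
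Since $\Lambda(s)=\sum_js^{2j}/(2j)$, it follows that $\sum_{i>J}\Lambda(s_i)\ge n\Lambda(\bar s)$. Therefore
$$\sum_i\psi(\theta\lambda_i)\le J\theta\lambda_1+\theta\bar s-n\Lambda(\bar s)\le J\theta\lambda_1+n\psi(\theta/n).\tag{5}$$

*Step 3: the remaining values of $\rho$.* For $0<s\le\sqrt{1-s_0}$, take $\theta=ns/(1-s^2)$ and put $t=n\Lambda(s)\ge ns^2/2$. Then $n\psi(\theta/n)=\theta s-t$ and $\theta s\le2t/s_0$. Also $\theta\lambda_1\le C\sqrt t$, because $n\lambda_1^2\le n/r=O(1)$.

If $\xi,\xi'\in G$ and $\rho\ge s$, then $\langle\xi,\xi'\rangle\ge(1-\epsilon)s$. Markov's inequality, (4), (5) and symmetry give
$$P(|\rho|\ge s;\ \xi,\xi'\in G)\le2\exp\{-(1-6\epsilon/s_0)t+C\sqrt t\,\}.$$
Now $(1-\rho^2)^{-k/2}=\exp\{n\Lambda(\rho)/(1+c)\}$. By the choice of $\epsilon$, integrating the tail bound over $t$ shows that the region $1-\rho^2>s_0$ contributes $O(1)$. Together with (3), this proves the lemma. ∎

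**Lemma A.4.** *Let $V$ be an $n\times m$ matrix with independent centered Gaussian columns whose covariances lie between $I$ and $\kappa I$. Put $M=(V^\top V)^{-1}$, and suppose that $\nu=n-m+1\to\infty$. Then, uniformly in the covariances,*
$$\operatorname{tr}M=O_p(m/\nu),\qquad1/\operatorname{tr}M=O_p(\nu/m),\qquad P(\|M\|>Cn/\nu^2)\to0$$
*for an absolute constant $C$.*

**Proof.** For a unit vector $b$, the quantity $1/(b^\top Mb)$ is the squared distance from $Vb$ to the subspace $V(b^\perp)$. Write $V=V'+Z$, with $Z$ standard Gaussian and independent of $V'$. Given $V'$ and the restriction of $Z$ to $b^\perp$, the squared distance is noncentral $\chi^2_\nu$. Hence
$$E(b^\top Mb)^j\le E(\chi_\nu^2)^{-j}\le(2/\nu)^j,\qquad1\le j\le\nu/4 .$$
The case $j=1$ gives the first claim. The distance formula also gives $E[1/M_{ii}]\le\kappa\nu$, and the second claim follows from $1/\operatorname{tr}M\le m^{-2}\sum_i1/M_{ii}$.

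For the third, we test $M$ on an independent $g\sim N(0,I_m)$, as in Sankar et al. (2006). Projecting $g$ on the leading eigenvector of $M$ gives
$$(2j-1)!!\,E\|M\|^j\le E(g^\top Mg)^j\le(m+2j)^j(2/\nu)^j.$$
Take $j=\lfloor\nu/4\rfloor$, use $(2j-1)!!\ge(j/e)^j$ and $m+2j\le n$, and apply Markov's inequality. ∎

## B Proofs

**Proof of Proposition 3.1.** It suffices to take $\kappa=1$ and $W_t=0$. For a random $x\in\mathbb R^T$, let $\mathbb P[x]$ be the law of
$$\mathbf X=xh^\top+Z(I_p-hh^\top),$$
where $h$ is uniform on the unit sphere of $\mathbb R^p$, $Z$ is a standard Gaussian $T\times p$ matrix, and $x,h,Z$ are independent. If $x=\sigma v_1$ or $x=\sigma\Pi v_1$ with an independent $\sigma>0$, this is a mixture of null or alternative laws, respectively.

Suppose first that $p>T$. Both mixtures are invariant under right rotations, so $\mathbf X\mathbf X^\top$ is sufficient. It equals $xx^\top$ plus an independent Wishart matrix with $p-1\ge T$ degrees of freedom, which has a density. Translation is continuous in $L^1$, so letting $\sigma\to0$ gives $R_T=1$.

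If $p=T$, use the construction below in dimension $T-1$ and append an independent white-noise coordinate. We may thus assume $k\ge1$.

For (i), suppose that $R_T\to0$ along a subsequence. Along a further subsequence, $k$ is bounded or tends to infinity. Lemma A.3 then applies, with $J=0$ if $\delta\le1/4$, and with a large $J$ from Lemma A.1(ii) otherwise.

*Step 1: the priors.* Let $\zeta^2\sim\chi_k^2$ with $\zeta>0$, let $u_0$ be uniform on the unit sphere of $\mathbb R^T$, and let $\xi$ be as in Lemma A.3, all independent. Put
$$\mathbb Q=\mathbb P[\zeta u_0],\qquad\mathbb P_1=\mathbb P[\zeta\xi],\qquad\mathbb P^*=\mathbb P[\zeta\xi/|\xi|].$$
The law $\mathbb P_1$ is a mixture of alternatives. The law $\mathbb Q$ is a mixture of nulls, because $\zeta u_0$ is distributed as $\sigma v_1$ with $\sigma^2\sim\mathrm{Beta}(k/2,p/2)$. We compare them through $\mathbb P^*$.

*Step 2: the likelihood ratio.* Let $\varpi$ be the density of the subprobability law $P(\xi/|\xi|\in\cdot\,,\ \xi\in G)$ relative to the uniform law. Let $\mathbb P_G^*$ be the corresponding part of $\mathbb P^*$. On this event, the density of $\zeta\xi/|\xi|$ relative to $N(0,I_T)$ is $\alpha|x|^{-p}\varpi(x/|x|)$, where $\alpha$ depends only on $k$ and $T$. Relative to the standard Gaussian matrix law, $\mathbb P_G^*$ therefore has density
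$$\alpha\int|\mathbf Xh|^{-p}\,\varpi\Big(\frac{\mathbf Xh}{|\mathbf Xh|}\Big)dh=\alpha\det(\mathbf X^\top\mathbf X)^{-1/2}L(\mathcal E).$$
Here $dh$ is the uniform law and $L(\mathcal E)$ is the average of $\varpi$ over the unit sphere of $\mathcal E$. The equality holds because $h\mapsto\mathbf Xh/|\mathbf Xh|$ has Jacobian $\det(\mathbf X^\top\mathbf X)^{1/2}|\mathbf Xh|^{-p}$. The same formula with $\varpi\equiv1$ describes $\mathbb Q$. Thus
$$d\mathbb P_G^*/d\mathbb Q=L(\mathcal E).$$

*Step 3: its second moment.* We use the conditioned second moment method (see, e.g., Perry et al., 2018). Under $\mathbb Q$, the subspace $\mathcal E$ is uniformly distributed. Two independent uniform points on its unit sphere form a rotation-invariant pair. Their inner product has density $c_p(1-t^2)^{(p-3)/2}$, where the normalizing constant $c_p$ increases with $p$. Relative to two independent uniform points on the sphere of $\mathbb R^T$, the pair therefore has density $(c_p/c_T)(1-t^2)^{-k/2}$. Hence, by Lemma A.3,
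$$E_{\mathbb Q}L^2\le E\big[(1-\rho^2)^{-k/2};\ \xi,\xi'\in G\big]=O(1).\tag{6}$$
If $E_{\mathbb Q}\varphi\to0$, the Cauchy–Schwarz inequality gives $\limsup E_{\mathbb P^*}\varphi\le\eta$. As $\eta$ is arbitrary, $E_{\mathbb P^*}\varphi\to0$.

*Step 4: the radius.* Given $\xi$, the constructions of $\mathbb P_1$ and $\mathbb P^*$ differ only in the radii $\zeta|\xi|$ and $\zeta$. The Kullback–Leibler divergence between the laws of these radii is
$$\mathcal K(\xi)=\tfrac k2\big(|\xi|^2-1-\log|\xi|^2\big).$$
This is $O_p(k/r)$ if $r\to\infty$. It is $O_p(1)$ if $k$ is bounded, by $E|\xi|^2=1$ and Lemma A.2 with $m=1$. So it is $O_p(1)$ in all cases considered.

Let $\beta(\xi)$ and $\beta^*(\xi)$ be the conditional rejection probabilities under $\mathbb P_1$ and $\mathbb P^*$. The data-processing inequality gives $\beta\log(1/\beta^*)\le\mathcal K+\log2$. Since $\beta^*\to_p0$, we obtain $E_{\mathbb P_1}\varphi\to0$. Thus vanishing size forces vanishing average power, which contradicts $R_T\to0$ and proves (i).

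Finally, let $k/r\to0$. Apply Lemma A.3 with $k'=\lfloor r/2\rfloor$ in place of $k$, with $c=1/2$ and $J=0$. By Jensen's inequality, the middle term of (6) is at most $C^{k/k'}\to1$. Since $E_{\mathbb Q}L=P(\xi\in G)$, we get $\limsup E_{\mathbb Q}(L-1)^2\le2\eta$. As $\eta$ is arbitrary, the total variation distance between $\mathbb P^*$ and $\mathbb Q$ tends to zero. So does that between $\mathbb P_1$ and $\mathbb P^*$, by $\mathcal K(\xi)\to_p0$ and Pinsker's inequality. Hence $R_T\to1$. ∎

**Proof of Proposition 3.2.** By (2), the law of the statistic is free of nuisance parameters under each hypothesis. Put $u=x/|x|$. Given $u$, the space $\mathcal E^\perp$ is a uniform $k$-dimensional subspace of $u^\perp$. By the polar decomposition of a Gaussian matrix, $y_1,\dots,y_k$ are then independent $N(0,I-uu^\top)$ vectors.

Let $\mu=\sum\lambda_iu_i^2$ and $\bar r=\lim r/T<1$, and write $z$ for a standard normal vector. Note that $\sum\lambda_iz_i^2\to_p1$. Under the null, $u=z/|z|$, so $r\mu\to_p\bar r$. Under the alternative, $u_i^2=\lambda_iz_i^2/\sum_j\lambda_jz_j^2$. Since $r^2\sum\lambda_i^4\le r\lambda_1^2\to0$, in this case
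$$r\mu\to_p1,\qquad r^2\sum\lambda_i^2u_i^4\to_p0.\tag{7}$$

Condition on $u$ and write $y_ay_a^\top=D_a+I-uu^\top$, where the $D_a$ are independent and centered. Only off-diagonal entries occur in $F_\ell$. Thus $F_\ell=\sum_{A\subset\{1,\dots,\ell\}}F_{\ell,A}$, where the $j$th factor is taken from $D_{a_j}$ if $j\in A$ and from $-uu^\top$ otherwise.

For symmetric $B$,
$$E(\operatorname{tr}BD_a)^2=2\|(I-uu^\top)B(I-uu^\top)\|_F^2\le2\|B\|_F^2 .$$
So the covariance operator of $D_a$ is dominated by that of $zz^\top-I$, and tensor powers preserve this order. Terms with different sets $\{a_j:j\in A\}$ are uncorrelated. We may therefore bound $EF_{\ell,A}^2$ by replacing the $D_a$ with independent copies of $zz^\top-I$. There are three cases.

*The full set.* After this replacement, two monomials are orthogonal unless they describe the same cycle, and each cycle has $2\ell$ descriptions. Hence
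$$r^{2\ell}EF_{\ell,A}^2\le\frac{2\ell\,r^\ell}{(k)_\ell}\le2\ell+o(1).$$
These terms are centered and are uncorrelated for different $\ell$. Their total contribution to $C_{T,N}$ has variance at most $2/w_N+o(1)$.

*Proper nonempty sets.* Let $A$ have $s$ elements, arranged in $b\ge1$ cyclic runs. Each index $i_j$ belongs to two adjacent factors. For $s-b$ of the indices both factors are in $A$, and the index carries the weight $\lambda_i$. For $2b$ of them exactly one factor is in $A$, and the weight is $\lambda_iu_i$. The other $\ell-s-b$ carry the weight $\lambda_iu_i^2$ and are summed out.

Since $\sum\lambda_i^2u_i^2\le\lambda_1\mu$, the array of coefficients for fixed $(a_j)_{j\in A}$ has squared norm at most
$$r^{-(s-b)}(\lambda_1\mu)^{2b}\mu^{2(\ell-s-b)}.$$
The term $F_{\ell,A}$ averages over $(k)_s$ such tuples, and each is correlated with at most $s!$ of them. Hence
$$r^{2\ell}EF_{\ell,A}^2\le C_\ell\,(r/k)^s(r\lambda_1^2)^b(r\mu)^{2(\ell-s)}\to_p0 .$$

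*The empty set.* Removing the restriction to distinct indices gives
$$0\le(r\mu)^\ell-(-r)^\ell F_{\ell,\emptyset}\le\binom\ell2(r\mu)^{\ell-2}\,r^2\sum\lambda_i^2u_i^4 .$$
By (7), these terms contribute $1+o_p(1)$ to $C_{T,N}$ under the alternative. Under the null they contribute at most $w_N^{-1}\log\{1/(1-\bar r)\}+o_p(1)$, and the constant here is below $1/4$ for large $N$.

Chebyshev's inequality now bounds the two error probabilities by $32/w_N+o(1)$ and $8/w_N+o(1)$. Since $w_N\to\infty$ as $N\to\infty$, we conclude that $R_T\to0$. ∎

**Proof of Proposition 3.3.** All bounds below are uniform over the model. Note that $k\to\infty$, since $r\ge1$. The matrix $H$ is invariant under invertible changes of columns, so we take $\mathbf A=I$ in (2).

The vectors $T^{-5/2}(\pi_{t-1}(3))_{t\le T}$ and $T^{-7/2}(\pi_{t-1}(4))_{t\le T}$ span the range of $U$, and their Gram matrix has a nonsingular limit. Moreover, $\Pi^{-1}$ maps $(\pi_{t-1}(a))_t$ to $(\pi_{t-1}(a-\delta))_t$. As $3-\delta>1/2$, it follows that
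$$\|\Pi^{-1}U\|\le CT^{-\delta}.\tag{8}$$
When extended by zero, $e_i$ differs from its shift by $s$ places by at most $C|s|T^{-1/2}$ in norm. So the covariance matrix $\Omega_j$ of $v_j$ satisfies
$$I\preceq\Omega_j\preceq\kappa I,\qquad\|\Omega_jU-\omega_jU\|\le CT^{-1/2},\qquad\omega_j=\sum_s\gamma_j(s).\tag{9}$$
Complete $U$ to an orthogonal matrix $[U,U_\perp]$, and let a bar denote multiplication by $U_\perp^\top$.

*Step 1: the null.* Let $V$ be $[v_1,\dots,v_p]$ or $[v_2,\dots,v_p]$, and put $M=(\bar V^\top\bar V)^{-1}$. By (9), the conditional mean of $U^\top v_j$ given $\bar v_j$ has second moment $O(1/T)$, and the conditional covariance is $\omega_jI_2+O(T^{-1/2})$.

Hence $V^\top e_i=m_i+n_i$, where $m_i$ is a function of $\bar V$ with $|m_i|=O_p(1)$. The pair $(n_1,n_2)$ is centered Gaussian and independent of $\bar V$. Its covariance is at most $\kappa I$, and $\|En_1n_2^\top\|=O(T^{-1/2})$. The conditional mean and variance of $(m_1+n_1)^\top M(m_2+n_2)$, together with Lemma A.4, give
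$$H(V)_{12}=O_p\Big(\|M\|+T^{-1/2}\operatorname{tr}M+\sqrt{\|M\|\operatorname{tr}M}\Big)=O_p(Tk^{-3/2}).\tag{10}$$
This proves the claim under the null.

*Step 2: the signal.* Now let $V=[v_2,\dots,v_p]$ and $x=\Pi v_1$. The covariance $\Xi$ of $x$ satisfies $\Sigma\preceq\Xi\preceq\kappa\Sigma$. Put $\mathsf P=I-\bar VM\bar V^\top$. Partitioned inversion gives
$$H([x,V])=H(V)+\frac{yy^\top}{|\mathsf P\bar x|^2},\qquad y=U^\top x-U^\top VM\bar V^\top\bar x.\tag{11}$$
Given $V$ and $\bar x$, the vector $y\in\mathbb R^2$ is Gaussian with covariance $(U^\top\Xi^{-1}U)^{-1}$, which is at least $cT^{2\delta}I_2$ by (8). Hence its coordinates satisfy
$$1/|y_1y_2|=O_p(T^{-2\delta}).\tag{12}$$

*Step 3: the residual.* We claim that
$$|\mathsf P\bar x|^2=O_p(k\operatorname{tr}\Sigma/T).\tag{13}$$
This is immediate if $k\ge T/2$. Otherwise, by Lemma A.4, the event $\mathcal G=\{\operatorname{tr}M-2\|M\|\ge\epsilon T/k\}$ has probability arbitrarily close to one for small $\epsilon$ and large $T$.

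Fix a unit vector $e\in\mathbb R^{T-2}$. Put $w=\bar V^\top e$ and $M_e=(\bar V^\top\bar V-ww^\top)^{-1}\succeq M$. The Sherman–Morrison formula gives
$$|\mathsf Pe|^2=\frac1{1+w^\top M_ew}.$$
Condition on $(I-ee^\top)\bar V$, which determines $M_e$. Then $w$ is Gaussian with covariance at least $I$. The event $\mathcal G$ is contained in the event that the eigenvalues of $M_e$, apart from the two largest, sum to at least $\epsilon T/k$. Applying Lemma A.2 conditionally to $M_e^{1/2}w$ on this larger event gives
$$E[|\mathsf Pe|^2;\ \mathcal G]\le\frac{3k}{\epsilon T}.$$
This holds for every $e$, and $x$ is independent of $V$. Hence $E[|\mathsf P\bar x|^2;\mathcal G]\le3\kappa k\operatorname{tr}\Sigma/(\epsilon T)$, which proves (13).

By (12), (13) and Lemma A.1(ii),
$$\frac{T\,|\mathsf P\bar x|^2}{k^{3/2}|y_1y_2|}=O_p\big(k^{-1/2}T^{-2\delta}\operatorname{tr}\Sigma\big)=O_p\big(\sqrt{r/k}\big).$$
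Together with (10), (11) and $k/r\to\infty$, this proves the claim under the alternative. ∎

**Proof of Proposition 3.4.** Fix an integer $q\ge2$ and suppose that $p\le T/q$. Let $\mathsf P_q$ project onto the span of the indicators of $\lfloor T/q\rfloor$ consecutive time blocks of length $q$. Put
$$B_T=\max_{0\ne y\in\mathcal E}\frac{|\mathsf P_qy|^2}{|y|^2}.$$
The constants below do not depend on $q$.

Under the null, let $V=[v_1,\dots,v_p]$. For unit vectors $a$ and $b$, the variable $a^\top Vb$ is centered Gaussian with variance at most $\kappa$. A union bound over $1/4$-nets, with at most $9^{2T/q}$ pairs of points, gives $\|\mathsf P_qV\|^2\le C\kappa T/q$ with probability tending to one. Lemma A.4 gives $\|(V^\top V)^{-1}\|\le C/T$ with probability tending to one. On these events, $B_T\le C\kappa/q$.

Under the alternative, $B_T\ge|\mathsf P_qx|^2/|x|^2$, and the covariance of $x$ lies between $\Sigma$ and $\kappa\Sigma$. Each block sum of $x$ has variance at least $\sum_{j<q}\pi_j(1+\delta)^2\ge cq^{1+2\delta}$. Thus $E|\mathsf P_qx|^2\ge cTq^{2\delta-1}$, while $E|x|^2\le C\kappa T$. Both quadratic forms have variance at most $2\kappa^2\operatorname{tr}\Sigma^2=o(T^2)$. Hence $B_T\ge cq^{2\delta-1}/\kappa$ with probability tending to one.

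For large $q=q(\delta,\kappa)$ the two bounds separate, and we take $c(\delta,\kappa)=1/q$. ∎
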